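# AN ELEMENTARY PROOF OF THE SUPPORT PRINCIPLE FOR A DISCRETE INCLUSION WITH A VECTOR-VALUED CRITERION

Claude

*Autonomous unpublished manuscript*

Boltianskii [1, 2] obtained the support principle for scalar problems whose inclusions have local sections. Sách [3, Theorems 4.1 and 4.2] extended it to discrete inclusions with a vector-valued criterion, whose components may be smooth or of minimax type. There each constraint is the intersection of two convex-valued mappings, one with local sections and one with a smooth support function. His proof rests on a general theory of inconsistent systems of inclusions, stated in [3] without proofs. It also needs the verification of several kinds of approximation, a lemma on adding derivatives of support functions, a separate argument for nontriviality, and a reduction by slack variables.

Here the theorem is proved by minimizing the length of one residual vector, plus a quadratic term, over a compact set. The normalized residual supplies all the multipliers at once, and they cannot all vanish because it has length one. Besides calculus and compactness, we use only the separation of a point from a compact convex set and Carathéodory's theorem. No fixed point theorem, implicit function theorem or approximating cone is needed. The hypotheses are those of [3], except that the values of the mappings need not have interior points. One count in the printed statement must be corrected: for states in $R^n$ and $K$ steps, the number of minimax parameters is $n(K+1)+1$, not $n+1$. The former is what the derivation in [3] yields, and the latter is false (Remark 3.1).

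The individual devices are known. Penalty proofs of multiplier rules go back to McShane [4]; see [5] for a recent account. Shifting the criterion so that the residual never vanishes is the idea of Mordukhovich's metric approximations [6] and of Clarke [7]. Convex combinations of local sections, and the description of an inclusion by its support function, occur in [3]; Dien [8] used support functions for locally Lipschitz inclusions. The passage from finitely many variations to all of them is as in [9]. The contribution of this note is a residual that handles both kinds of inclusion and the ordering cone together. Its minimum exists although neither the cone nor the mapping with local sections is assumed closed.

## §1. NOTATIONS AND DEFINITIONS

Norms are Euclidean, *smooth* means continuously differentiable, and $\nabla$ is the gradient in the state variable. The one-sided derivative of $f$ at $x$ in the direction $v$ is $f'(x;v)$. Set-valued mappings have non-empty values. A convex cone is a non-empty set closed under addition and under multiplication by positive numbers. For a mapping $T$ and a cone $M$ we write

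$$c^T(p,x)=\sup_{y\in T(x)}\langle p,y\rangle,\qquad M^-=\{\lambda:\langle\lambda,z\rangle\le0\ \text{ for all } z\in M\}.$$

**Definition 1.1.** A *local section* of $T$ through $(x_0,y_0)$ is a smooth function $\sigma$, defined near $x_0$, with $\sigma(x_0)=y_0$ and $\sigma(x)\in T(x)$. The mapping $T$ *has local sections* if one passes through each point of its graph.

**Definition 1.2.** The mapping $T$ *has a smooth support function* if its values are convex and compact, and $c^T$ and $\nabla c^T$ are continuous in $(p,x)$.

**Definition 1.3.** A *max-function* is a function $f(x)=\max_{\alpha\in\Delta}h(x,\alpha)$, where $\Delta$ is a compact space and $h$, $\nabla h$ are continuous in $(x,\alpha)$. Such a function is continuous. The compact set of maximizers is denoted by $\Delta(x)$. Smooth functions are the case where $\Delta$ is a single point.

**Definition 1.4.** A point $x_0$ of a set $\Omega$ is *$M$-extremal* for $S$ on $\Omega$ if $x\in\Omega$ and $S(x_0)-S(x)\in M$ imply $S(x)-S(x_0)\in M$.

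## §2. A MULTIPLIER RULE IN FINITE-DIMENSIONAL SPACES

Let $\Omega=\{x\in R^N: 0\in F_1(x),\ 0\in F_2(x)\}$, where $F_1,F_2$ take values in Euclidean spaces. Assume the following.

1. $F_1$ has a smooth support function.
2. $F_2$ has convex values and local sections.
3. $M\subset R^m$ is a convex cone that is not a subspace. Thus there is $e\in M$ with $-e\notin M$.
4. The components of $S:R^N\to R^m$ are max-functions, $S_i(x)=\max_{\alpha_i\in\Delta_i}h_i(x,\alpha_i)$.

Put $\Delta=\prod_i\Delta_i$ and $\Delta(x)=\prod_i\Delta_i(x)$. Given a local section $\sigma$ of $F_2$, a vector $w=(p,q,\lambda)$ and $\alpha\in\Delta$, put

$$H(x,w,\alpha)=c^{F_1}(p,x)+\langle q,\sigma(x)\rangle+\sum_{i=1}^m\lambda_ih_i(x,\alpha_i).$$

**Theorem 2.1.** *Assume 1–4. Let $x_0$ be $M$-extremal for $S$ on $\Omega$, and let $\sigma$ be any local section of $F_2$ through $(x_0,0)$. Then there are $w=(p,q,\lambda)\ne0$, points $\alpha^1,\dots,\alpha^{N+1}\in\Delta(x_0)$, and numbers $\theta_j\ge0$ with sum $1$, such that*

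*(a) $\lambda\in M^-$ and $c^{F_1}(p,x_0)=c^{F_2}(q,x_0)=0$;*

*(b) $\sum_j\theta_j\nabla H(x_0,w,\alpha^j)=0$.*

**Proof.** We may take $x_0=0$ and $S(0)=0$.

*Step 1: reduction.* It suffices to find a unit vector $w$ such that

$$c^{F_1}(p,0)\le0,\tag{2.1}$$

$$\langle q,y\rangle+\langle\lambda,z\rangle\le0\quad\text{for all }(y,z)\in F_2(0)\times M,\tag{2.2}$$

$$\min_{\alpha\in\Delta(0)}\langle\nabla H(0,w,\alpha),v\rangle\le0\quad\text{for all }v\in R^N.\tag{2.3}$$

Indeed, taking $y=0$ in (2.2) gives $\lambda\in M^-$, and letting $z\to0$ gives $c^{F_2}(q,0)\le0$. Since $0\in F_i(0)$, (a) follows. By (2.3) and separation, $0$ lies in the convex hull of the compact set $\{\nabla H(0,w,\alpha):\alpha\in\Delta(0)\}$. Carathéodory's theorem then gives (b).

Each of these inequalities defines a closed subset of the unit sphere. By compactness, it is therefore enough to satisfy (2.1), (2.3), and (2.2) for finitely many given pairs $(y_r,z_r)$, $r=1,\dots,s$.

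*Step 2: the residual.* Consider the max-function

$$d(x)=\max_{|u|\le1}\big(-c^{F_1}(u,x)\big)\ge0 .$$

By separation, $d(x)=0$ exactly when $0\in F_1(x)$. Let $u(x)$ be a maximizer. If $d(x)>0$, all maximizers have length one by homogeneity, and they form a convex set by convexity of $c^{F_1}(\cdot,x)$. In that case $u(x)$ is therefore unique.

Choose local sections $\sigma_r$ of $F_2$ through $(0,y_r)$, and $\delta>0$ such that $\sigma$ and all $\sigma_r$ are defined near the ball $|x|\le\delta$. On the compact set

$$Z=\Big\{(x,t)\in R^N\times R^s: |x|\le\delta,\ t_r\ge0,\ \sum t_r\le1\Big\}$$

define, for $\varepsilon>0$,

$$R(x,t)=\Big(d(x),\ \ \sigma(x)+\sum_r t_r\big(\sigma_r(x)-\sigma(x)\big),\ \ S(x)+\varepsilon e+\sum_r t_rz_r\Big).$$

The middle component belongs to the convex set $F_2(x)$. Hence a zero of $R$ would give $x\in\Omega$ and $-S(x)=\varepsilon e+\sum t_rz_r\in M$. Extremality would give $S(x)\in M$, and so $-\varepsilon e=S(x)+\sum t_rz_r\in M$, which is false. Thus $R$ has no zeros, and at each point of $Z$ we can write

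$$R/|R|=(\rho,-q,-\lambda),\qquad p=\rho\,u(x),\qquad w=(p,q,\lambda).$$

Here $\rho\ge0$, and $\rho=0$ when $d(x)=0$. So $|p|=\rho$ and $|w|=1$. Homogeneity and Lemma 2.1 below give

$$c^{F_1}(p,x)=-\rho\,d(x)\le0,\qquad \rho\,d'(x;v)=-\langle\nabla c^{F_1}(p,x),v\rangle.\tag{2.4}$$

*Step 3: minimization.* Let $(x,t)$, which depends on $\varepsilon$, minimize

$$|R(x,t)|+|x|^2+|t|^2$$

over $Z$, and let $w$ be the corresponding unit vector. Comparison with the origin shows that $|x|^2+|t|^2\le\varepsilon|e|$. For small $\varepsilon$ we may therefore increase any $t_r$, or move $x$ in any direction $v$, without leaving $Z$. The corresponding one-sided derivatives are nonnegative, and the gradient of the norm at $R$ is $(\rho,-q,-\lambda)$.

Increasing $t_r$ gives

$$\langle q,\sigma_r(x)-\sigma(x)\rangle+\langle\lambda,z_r\rangle\le2t_r.\tag{2.5}$$

By Lemma 2.1 there is $\alpha\in\Delta(x)$ with $S_i'(x;v)=\langle\nabla h_i(x,\alpha_i),v\rangle$ for all $i$. Moving $x$ in the direction $v$ and using (2.4) gives

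$$\langle\nabla H(x,w,\alpha),v\rangle+\sum_r t_r\big\langle q,(\sigma_r'(x)-\sigma'(x))v\big\rangle\le2\langle x,v\rangle.\tag{2.6}$$

Let $\varepsilon\to0$ along a sequence on which the unit vectors $w$ converge; they do not depend on $v$. Since $(x,t)\to0$, the inequality in (2.4) becomes (2.1), and (2.5) becomes (2.2) for $(y_r,z_r)$. For each fixed $v$, the points $\alpha$ have a cluster point in $\Delta$. It lies in $\Delta(0)$ because $h_i(x,\alpha_i)=S_i(x)$ along the sequence. Hence (2.6) gives (2.3). ∎

The lemma used above is Danskin's formula [10].

**Lemma 2.1.** *A max-function has one-sided derivatives, and $f'(x;v)=\max_{\alpha\in\Delta(x)}\langle\nabla h(x,\alpha),v\rangle$.*

**Proof.** For $\alpha\in\Delta(x)$ we have $f\ge h(\cdot,\alpha)$, with equality at $x$. So the lower limit of the difference quotients is at least the stated maximum. Now take $\tau_k\downarrow0$ realizing their upper limit, and $\alpha_k\in\Delta(x+\tau_kv)$. By the mean value theorem,

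$$\frac{f(x+\tau_kv)-f(x)}{\tau_k}\le\frac{h(x+\tau_kv,\alpha_k)-h(x,\alpha_k)}{\tau_k}=\langle\nabla h(\xi_k,\alpha_k),v\rangle,\qquad \xi_k\to x.$$

A cluster point $\alpha$ of $(\alpha_k)$ lies in $\Delta(x)$, and the upper limit is at most $\langle\nabla h(x,\alpha),v\rangle$. ∎

**Remark 2.1** (not needed for the support principle). The auxiliary Theorems 3.1 and 3.2 of [3] allow part of the criterion to be merely differentiable. The same residual covers that case if a fixed point replaces the minimum; for this use of fixed points compare Halkin [11]. Let $M=M'\times R_+^{m-m_1}$. Suppose that $S_i=h_i$, for $i\le m_1$, is only continuous, and differentiable at $x_0$. Then Theorem 2.1 still holds.

To see this, keep Steps 1 and 2, but replace the last $m-m_1$ coordinates of $R$ by their positive parts. There are still no zeros, since $M+(\{0\}\times R_+^{m-m_1})\subset M$, and now $\lambda_i\le0$ for $i>m_1$. The vector $w(x,t)$ is continuous, because the unique maximizer $u$ is continuous where $d>0$, and $|p|=\rho$ vanishes elsewhere. The function

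$$\ell(w;x,t)=\min_{\alpha\in\Delta(0)}\langle\nabla H(0,w,\alpha),x\rangle+\sum_r t_r\big(\langle q,y_r\rangle+\langle\lambda,z_r\rangle\big)$$

is continuous, and it is concave and positively homogeneous in $(x,t)$.

Kakutani's theorem [12] says that a mapping with closed graph from a non-empty compact convex set in Euclidean space to its non-empty convex subsets has a fixed point. With $\eta=\sqrt\varepsilon\le1$, it gives a point $(x,t)\in\eta Z$ that maximizes $\ell(w(x,t);\cdot)$ over $\eta Z$. Max-functions are locally Lipschitz and have one-sided derivatives, so $S_i(x)=S_i'(0;x)+o(|x|)$ for all $i$. Using Lemma 2.1 and the signs of the $\lambda_i$, we obtain at this point

$$0>-|R|=\langle(-\rho,q,\lambda),R\rangle=c^{F_1}(p,0)+\ell(w;x,t)+o(\eta)=c^{F_1}(p,0)+\eta\max_Z\ell(w;\cdot)+o(\eta).$$

Both $c^{F_1}(p,0)$ and $\max_Z\ell(w;\cdot)$ are nonnegative, so both tend to zero. Any limit point of the vectors $w$ thus satisfies (2.1) and $\ell(w;\cdot)\le0$ on $Z$. The latter gives (2.3), and (2.2) for the chosen pairs.

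## §3. THE SUPPORT PRINCIPLE FOR A DISCRETE INCLUSION

Put $N=n(K+1)$. A trajectory $x=(x(0),\dots,x(K))\in R^N$ is *admissible* if

$$x(k+1)\in A_1^k(x(k))\cap A_2^k(x(k))\quad(0\le k<K),$$

$$0\in B_1^k(x(k))\cap B_2^k(x(k))\quad(0\le k\le K).$$

The values of $A_i^k$ lie in $R^n$, and those of $B_i^k$ in $R^{n_k}$. Assume the following.

(i) $A_1^k$ and $B_1^k$ have smooth support functions. $A_2^k$ and $B_2^k$ have convex values and local sections.

(ii) The criterion is $S=(S',S'',S''')$, with values in $R^{m_1}\times R^{m_2}\times R^{m_3}$, where

$$S'(x)=\sum_{k=0}^K Q(k,x(k)),\qquad S_i''(x)=\max_{\alpha\in\Delta_i}\sum_{k=0}^K h_i(k,x(k),\alpha),\qquad S_i'''(x)=\max_{j\in J_i}\sum_{k=0}^K l_i^j(k,x(k)).$$

Here $Q(k,\cdot)$ and $l_i^j(k,\cdot)$ are smooth, $J_i$ is finite, $\Delta_i$ is compact, and $h_i(k,\cdot,\cdot)$ is continuous together with its gradient in the state.

(iii) $M=M'\times R_+^{m_2}\times R_+^{m_3}$, where $M'$ is a convex cone. If $m_2=m_3=0$, then $M'$ is not a subspace. (For that case [3, Remark 4.4] asks for more, namely that $M'$ be pointed and nonzero.)

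An admissible trajectory is *optimal* if it is $M$-extremal for $S$ on the set of admissible trajectories. We write $\Delta_i(x)$ for the set of maximizers in $S_i''(x)$.

**Theorem 3.1.** *Assume (i)–(iii), and let $\hat x$ be optimal. Let $\sigma^k$ and $\zeta^k$ be any local sections of $A_2^k$ and $B_2^k$ through $(\hat x(k),\hat x(k+1))$ and $(\hat x(k),0)$ respectively. Then there exist*

- *vectors $\psi_1(k),\psi_2(k)\in R^n$ $(0\le k<K)$, $\varphi_1(k),\varphi_2(k)\in R^{n_k}$ $(0\le k\le K)$ and $\psi\in M'^-$,*
- *numbers $\mu_i^j\le0$ and points $\alpha_i^j\in\Delta_i(\hat x)$ $(1\le i\le m_2,\ 1\le j\le N+1)$,*
- *numbers $\nu_i^j\le0$ $(1\le i\le m_3,\ j\in J_i)$,*

*with the following properties.*

*(a) The multipliers $\psi_i(k),\varphi_i(k),\psi,\mu_i^j,\nu_i^j$ are not all zero.*

*(b) $c^{A_i^k}(\psi_i(k),\hat x(k))=\langle\psi_i(k),\hat x(k+1)\rangle$ and $c^{B_i^k}(\varphi_i(k),\hat x(k))=0$, for $i=1,2$ and all $k$.*

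*(c) $\nu_i^j\big(\sum_k l_i^j(k,\hat x(k))-S_i'''(\hat x)\big)=0$ for all $i,j$.*

*(d) $\psi_1(k-1)+\psi_2(k-1)=\nabla H_k(\hat x(k))$ for $0\le k\le K$, where*

$$\begin{aligned}H_k(\xi)={}&c^{A_1^k}(\psi_1(k),\xi)+c^{B_1^k}(\varphi_1(k),\xi)+\langle\psi_2(k),\sigma^k(\xi)\rangle+\langle\varphi_2(k),\zeta^k(\xi)\rangle\\&+\langle\psi,Q(k,\xi)\rangle+\sum_{i,j}\mu_i^jh_i(k,\xi,\alpha_i^j)+\sum_{i,j}\nu_i^jl_i^j(k,\xi).\end{aligned}$$

*Here $\psi_i(-1)=0$, and the terms containing $\psi_i(K)$ are omitted.*

**Proof.** For $i=1,2$ let

$$F_i(x)=\prod_{k=0}^{K-1}\big[A_i^k(x(k))-x(k+1)\big]\times\prod_{k=0}^KB_i^k(x(k)).$$

The support function of a product is the sum of those of its factors, and local sections can be chosen factor by factor. Each component of $S$ is a max-function, and $M$ is not a subspace. So Theorem 2.1 applies at $\hat x$, with the section $\sigma$ whose components are $\sigma^k(x(k))-x(k+1)$ and $\zeta^k(x(k))$.

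Call the blocks of the resulting multipliers

$$p=(\psi_1(\cdot),\varphi_1(\cdot)),\qquad q=(\psi_2(\cdot),\varphi_2(\cdot)),\qquad\lambda=(\psi,\lambda'',\lambda''').$$

Since $\lambda\in M^-$, we have $\psi\in M'^-$, $\lambda''\le0$ and $\lambda'''\le0$. The point $\alpha^j$ consists of maximizers $\alpha_i^j$ for $S_i''(\hat x)$ and maximizers $\beta_i^j\in J_i$ for $S_i'''(\hat x)$. Put

$$\mu_i^j=\theta_j\lambda_i'',\qquad\nu_i^j=\lambda_i'''\sum_{r:\ \beta_i^r=j}\theta_r .$$

Summing over $j$ returns $\lambda_i''$ and $\lambda_i'''$, so $w\ne0$ gives (a). Only maximizing indices receive weight, which gives (c). By admissibility, each factor contributes a nonnegative term to $c^{F_1}(p,\hat x)$ or to $c^{F_2}(q,\hat x)$. Both sums vanish, which gives (b). Finally, (d) is the $x(k)$-block of Theorem 2.1(b). ∎

**Theorem 3.2** (the support principle). *In Theorem 3.1, suppose that $c^{A_2^k}(\psi_2(k),\cdot)$ and $c^{B_2^k}(\varphi_2(k),\cdot)$ are differentiable at $\hat x(k)$. Then (d) also holds with these functions in place of $\langle\psi_2(k),\sigma^k(\cdot)\rangle$ and $\langle\varphi_2(k),\zeta^k(\cdot)\rangle$.*

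**Proof.** We use the argument of [3, Remark 3.1]. The function $c^{A_2^k}(\psi_2(k),\cdot)-\langle\psi_2(k),\sigma^k(\cdot)\rangle$ is nonnegative near $\hat x(k)$, and by (b) it vanishes at that point. So its gradient there is zero. The same holds for $B_2^k$ and $\zeta^k$. ∎

**Remark 3.1.** Theorems 3.1 and 3.2 are Theorems 4.1 and 4.2 of [3], with two misprints corrected. First, $\varphi_2(k-1)$ on the left of condition (d′) there should be $\psi_2(k-1)$, as in its condition (d″). Second, the range $j\le n+1$ was carried over from a multiplier rule in $R^n$ that is then applied in $R^N$.

That range is too short. Take $n=1$ and $K=2$, and let all the sets $A_i^k(\xi)$, $B_i^k(\xi)$ equal $[-1,1]$. Let $M'=R$, $\Delta_1=\{0,1,2\}$, and

$$S'=0,\qquad S''(x)=\max_{\alpha\in\Delta_1}x(\alpha),\qquad S'''(x)=-x(0)-x(1)-x(2).$$

The zero trajectory is optimal, since $S''\le0$ and $S'''\le0$ force $x=0$. Condition (b) makes all $\psi_i(k)$ and $\varphi_i(k)$ zero, and $\psi\in M'^-=\{0\}$. Then (d) reads

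$$\sum_{j:\ \alpha_1^j=k}\mu_1^j=\nu_1^1,\qquad k=0,1,2.$$

With only $n+1=2$ points, one of these sums is empty. Hence $\nu_1^1=0$, and then every $\mu_1^j=0$, contrary to (a).
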